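# Minimax Rates for Max-Min Bayesian Optimization with Adaptive Certification of Worst Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing the design that performs best in its worst environment, when performance is a noisy black box, is a basic task in robust Bayesian optimization. For a Matérn-$\nu$ kernel with $p$ design variables and $q$ environment variables, the best known guarantee is $\tilde O(\varepsilon^{-2-(p+q)/\nu})$ evaluations. This is the cost of learning the function everywhere. We show that it is polynomially suboptimal for every $\nu$, $p$ and $q$, although no non-adaptive method can improve on it. Our algorithm treats each environment as an unknown constraint and intersects the regions of interest of a few selected constraints. For $\nu\le2$ in all dimensions, and for every $\nu$ when $q\ge1.62\,p$, we prove that the minimax number of evaluations is $\tilde\Theta(\varepsilon^{-2-\alpha})$, where

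$$\alpha=\max\Big\{\frac q\nu,\ \frac{2(p+q)}{2\nu+p},\ \min\Big\{\frac p\nu,\frac{p(q+2)}{q+2\nu}\Big\}\Big\}.$$

Without noise it is $\tilde\Theta(\varepsilon^{-\alpha})$. For the remaining parameters we give upper and lower bounds that do not always meet, and we show that this formula can fail.

## 1 Introduction

Bayesian optimization (BO) is a standard tool for tuning systems whose evaluations are expensive. Performance often depends on variables that can be set during testing but not after deployment, such as the terrain under a robot or the type of data given to a learning algorithm. A common formulation models the performance $f(x,y)$ of design $x$ in environment $y$ with a single kernel, and seeks a solution of $\max_x\min_y f(x,y)$ (Bogunovic et al., 2018).

Guarantees for this problem have improved over the years, but they remain tied to the maximum information gain on the joint space. For the Matérn kernel, the best of them equals the cost of estimating $f$ uniformly. That cost is optimal for ordinary BO, and also when the adversary perturbs the design within a Euclidean ball. To our knowledge, its optimality for a separate environment variable has remained open.

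We approach the question through constrained BO. The COBALt algorithm of Zhang, Zhu and Chen (2023) gives each unknown function a *region of interest* (ROI) and intersects these regions. It sets the threshold for the objective by a lower confidence bound on the optimum, and it balances optimization against learning the constraints. One violated constraint is then enough to remove a design. In our problem, a design has worst-case value above $\tau$ exactly when it satisfies the constraints $f(x,y)>\tau$ for all $y$. So one environment suffices to refute a design, and most of $f$ should not need to be learned. The difficulty is to find the refutations among a continuum of constraints.

In this paper, we propose COPPER, which finds refutations with coarse surrogates and checks them with fine local measurements. The norm bound limits how many surrogates can be wrong at each scale, and this keeps the ROI small. Our lower bounds identify three separate costs: confirming the chosen design, locating refutations of the other designs, and checking those refutations. These are the three terms of $\alpha$.

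Section 2 reviews earlier work and Section 3 states the problem. Sections 4 and 5 give the algorithm and its guarantees. Section 6 evaluates the rates in examples, and Section 7 concludes. All proofs are in the appendices.

## 2 Related Work

**Confidence-bound methods for robust BO.** StableOpt (Bogunovic et al., 2018) handles input perturbations and, through a reduction, the max-min problem. Its regret after $T$ evaluations is $\tilde O(\gamma_T/\sqrt T)$, where $\gamma_T$ is the maximum information gain. Ma, Chen and Scarlett (2026) improve this to $\tilde O(\sqrt{\gamma_T/T})$, a rate also available from uniform estimation (Vakili et al., 2021a). With the Matérn bound on $\gamma_T$ (Vakili et al., 2021b), it gives $\tilde O(\varepsilon^{-2-(p+q)/\nu})$ evaluations. Analyses of mixed strategies (Sessa et al., 2020) and other robustness measures (Kirschner et al., 2020; Inatsu, 2025) also use the joint information gain.

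**Lower bounds.** Bull (2011) and Scarlett et al. (2017) obtain lower bounds for ordinary BO by hiding a bump, and we build on this technique. Ma and Scarlett (2026) show that the information-gain rate is nearly optimal for ordinary kernel bandits with general kernels. The robust lower bounds of Bogunovic et al. (2018) and Cai and Scarlett (2021) concern perturbations within a Euclidean ball and do not cover our problem. The norm scaling used in Appendix B.3 also appears in a lower bound for kernel reinforcement learning by Hu and Simchi-Levi (2026).

**Adaptive approximation.** Over a convex symmetric class, ordinary global optimization is essentially as hard as uniform approximation (Novak, 1988). Local polynomial methods for it gain from adaptivity on favorable instances, but not in the worst case (Wang et al., 2018). Heinrich (2023) studies worst-case gains from adaptivity in Sobolev spaces for parametric integration. Our count of poorly approximated cubes follows Birman and Solomyak (1967).

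**Elimination by one constraint.** That one reply refutes a move underlies alpha-beta pruning (Knuth and Moore, 1975) and maximin identification with finitely many actions (Garivier et al., 2016). Reducing infinitely many convex constraints to a few by Helly's theorem is classical (Borwein, 1981). The guarantee of COBALt sums the information gains of finitely many constraints and assumes a strictly feasible optimum. We keep its principle of intersecting ROIs, but need different confidence bounds and a different analysis.

## 3 Problem Statement

Let $X=[0,1]^p$ and $Y=[0,1]^q$ with $p,q\ge1$. Put $d=p+q$ and $s=\nu+d/2$. Let $\mathcal H$ be the reproducing kernel Hilbert space of the Matérn-$\nu$ kernel on $X\times Y$. It equals the Sobolev space $H^s(X\times Y)$, with equivalent norms (see Kanagawa et al., 2018).

The learner chooses points $(x_t,y_t)$ and observes $f(x_t,y_t)+\xi_t$ for an unknown $f\in\mathcal H$. Define

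$$g(x)=\min_{y\in Y}f(x,y),\qquad v(I)=\max_{x\in I}g(x)\quad\text{for closed }I\subseteq X .$$

An output $\hat x$ is *$\varepsilon$-optimal* if $g(\hat x)\ge v(X)-\varepsilon$. Let $T^*(\varepsilon)$ be the smallest budget with which some randomized algorithm is $\varepsilon$-optimal with probability at least $3/4$ for every $f$ with $\|f\|_{\mathcal H}\le B$. An algorithm is *non-adaptive* if its queries do not depend on its observations.

Constants $c,C>0$ depend only on $p,q,\nu,B$ and the length scale, and may change from line to line. A tilde hides logarithmic factors.

## 4 The COPPER Algorithm

We first describe the surrogates, then the ROI, and then the rule that allocates evaluations.

### 4.1 Local surrogates

A *cell* of level $j$ is a closed dyadic subcube of $X$ with side $2^{-j}$. A *cube* of level $j$ is such a subcube of $X\times Y$, and its *base* is its projection on $X$. The *column* of a level-$j$ cell $I$ consists of the $2^{qj}$ cubes with base $I$.

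Fix $D$ nodes in the unit cube that are unisolvent for polynomials of total degree less than $s$, and let $\Lambda$ be their Lebesgue constant. Let $\Pi_Qf$ interpolate $f$ at the nodes rescaled to $Q$, and put $e(Q)=\sup_Q|f-\Pi_Qf|$. Appendix A.1 gives a constant $A\ge1$ such that

$$\sum_{Q\text{ of level }j}e(Q)^2\le A^2\,4^{-\nu j}\qquad\text{for all }j. \tag{1}$$

If $\nu<1$, we also take $A$ large enough that the oscillation of $f$ on each level-$j$ cube is at most $A2^{-\nu j}$.

Fix a tolerance $\eta\in(0,1]$. A cube is *good* if $e(Q)\le\eta/2$, and *bad* otherwise. A cell is good if every cube in its column is good. By (1), the number of bad cubes at level $j$, and hence of bad cells, is at most

$$b_j=\lfloor 4A^2\,4^{-\nu j}\eta^{-2}\rfloor .$$

The learner knows $b_j$ but does not know which cubes are bad. Let $J$ be the first level with $b_J=0$, so that $2^J\le C\eta^{-1/\nu}$.

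To *fit* a cube $Q$, we average

$$n_1=\max\{1,\lceil 8\Lambda^2\sigma^2\eta^{-2}\log(8D\,2^{dJ}/\delta)\rceil\}$$

observations at each node and interpolate the averages. Here $\sigma^2$ is the noise variance and $\delta$ is the allowed failure probability. The resulting polynomial $\hat f_Q$ is stored and reused.

To *scan* a cell $I$, we fit every cube in its column. This defines $\hat f_I$ on $I\times Y$, where we take the smallest fitted value on shared faces. Put $\hat v(I)=\max_{x\in I}\min_y\hat f_I(x,y)$.

### 4.2 Region of interest identification

**A threshold for the optimum.** No individual value $\hat v(I)$ can be trusted. However, at least one of the $b_j+1$ cells with the largest values is good. We call these cells *leaders*. The smallest of their values, minus $\eta$, is a lower confidence bound on the optimum.

**Upper bounds from selected constraints.** A *stack* is a set $S$ of more than $4b_k$ cubes of one level $k\le J$ with a common base. Fewer than a quarter of its cubes are bad. At level $J$, a single cube is a stack.

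For a function $u$, a cube $Q=K\times V$, a stack $S$ with base $K$, and $x\in K$, write

$$u^Q(x)=\min_{y\in V}u(x,y),\qquad u^S(x)=\max_{Q\in S}u^Q(x).$$

To *test* $S$, draw $n_2$ of its cubes independently and uniformly, and fit them. Here $n_2$ is the least odd integer above $8\log(2J2^{dJ}/\delta)$. Let $U_S(x)$ be the median of the $n_2$ values $(\hat f_Q)^Q(x)$. Outside $K$, set $u^S=U_S=+\infty$. We will see that $U_S+\eta$ is an upper confidence bound on $g$.

**Intersection.** Each tested stack defines an ROI within a cell $I$. Given a family $W$ of tested stacks, we discard $I$ if these regions have no common point:

$$\bigcap_{S\in W}\{x\in I:\ U_S(x)>\hat v(I)+5\eta\}=\emptyset. \tag{2}$$

### 4.3 Combining search and certification

Let $N(u,I,\tau)$ be the least size of a family $W$ of stacks such that $\min_{S\in W}u^S\le\tau$ throughout $I$. The *price* of a scanned cell and its true counterpart are

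$$\pi(I)=N\big(\hat f_I,I,\hat v(I)+3\eta\big),\qquad \kappa(I)=N\big(f,I,v(I)+\eta\big).$$

The level-$J$ cubes in $I\times Y$ always form an admissible family, so both numbers are finite. Computing $\pi(I)$ takes no evaluations. A bad cell may have an inflated price, so we postpone the $b_j$ most expensive cells. This gives **CO**lumn **P**runing with **P**ric**E**d ce**R**tificates.

> **Algorithm 1 (COPPER)**
>
> **Input:** $\varepsilon,\delta$. Let $\eta$ be the largest power of $1/2$ for which $(7J+2)\eta\le\varepsilon$. Set $\mathcal R_0=\{X\}$.
>
> For $j=0,\dots,J-1$:
>
> 1. Scan every cell of $\mathcal R_j$.
> 2. Set aside the $b_j+1$ leaders, or all cells if there are fewer.
> 3. From the rest, set aside the $b_j$ cells of highest price, or all if there are fewer.
> 4. For each remaining cell $I$, test a family $W$ attaining $\pi(I)$. Discard $I$ if (2) holds.
> 5. Let $\mathcal R_{j+1}$ consist of the children of all cells of $\mathcal R_j$ that were not discarded.
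>
> Scan every cell of $\mathcal R_J$. Return a point $\hat x$ maximizing $\min_y\hat f_I(x,y)$ over $I\in\mathcal R_J$ and $x\in I$.

## 5 Theoretical Analysis

We use two assumptions. Neither a margin condition nor uniqueness of the optimum is required.

**Assumption 1.** $\|f\|_{\mathcal H}\le B$, and the kernel and $B$ are known.

**Assumption 2.** The noises $\xi_t$ are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma\ge0$ known.

Let $\hat X_j$ be the union of the cells in $\mathcal R_j$. The first lemma shows that this ROI keeps a nearly optimal design and consists of few cells.

**Lemma 1.** *With probability at least $1-\delta$, every fitted good cube satisfies $\sup_Q|\hat f_Q-f|\le\eta$, and the following hold for all $j<J$:*

1. *$v(\hat X_{j+1})\ge v(\hat X_j)-7\eta$.*
2. *$|\mathcal R_{j+1}|\le2^p(3b_j+1)$.*
3. *At most $\sum_{I\in\mathcal R_j}\kappa(I)$ stacks are tested in round $j$.*

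The second lemma is deterministic. It bounds the number of refutations that must be checked.

**Lemma 2.** *For every set $\mathcal R$ of cells of one level $j\le J$, the sum $\sum_{I\in\mathcal R}\kappa(I)$ is at most each of the following:*

- *(a) $C\,(\eta^{-1}\log(2/\eta))^{p/\min\{\nu,2\}}$;*
- *(b) $|\mathcal R|+C\eta^{-p(q+2)/(q+2\nu)}$, provided $\nu<1$ and $p\ge2$;*
- *(c) $C\eta^{-p/\nu-q/s}$.*

To state the rates, put $m_\varepsilon=\max\{1,\sigma^2/\varepsilon^2\}$ and

$$\beta=\min\Big\{\frac p\nu,\frac{p(q+2)}{q+2\nu}\Big\},\qquad \alpha=\max\Big\{\frac q\nu,\frac{2d}{2\nu+p},\beta\Big\}.$$

Note that $\beta=p/\nu$ exactly when $\nu\ge1$. For $\nu\le2$, let $\alpha_-=\alpha_+=\alpha$. For $\nu>2$, let

$$\alpha_-=\max\Big\{\alpha,\ \frac p\nu+\frac{\min\{p,q\}(\nu-2)}{\nu s}\Big\},\qquad \alpha_+=\max\Big\{\alpha,\ \min\Big\{\frac p2,\frac p\nu+\frac qs\Big\}\Big\}.$$

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1/2]$. With probability at least $1-\delta$, COPPER returns an $\varepsilon$-optimal design after at most*

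$$C\,m_\varepsilon\,\varepsilon^{-\alpha_+}\log^C\frac1{\varepsilon\delta}$$

*evaluations, made in $O(\log(1/\varepsilon))$ batches.*

Stopping the algorithm when it exceeds this number gives the same guarantee with a deterministic budget.

**Theorem 2.** *For all $\varepsilon\le c$, we have $T^*(\varepsilon)\ge c\,m_\varepsilon\,\varepsilon^{-\alpha_-}$. Every non-adaptive algorithm with the same guarantee needs at least $c\,m_\varepsilon\,\varepsilon^{-d/\nu}$ evaluations.*

**Corollary 1.**

1. *For all $\nu,p,q$, we have $\alpha_+<d/\nu$. Hence the joint information-gain rate is never minimax optimal, and adaptivity always gives a polynomial gain.*
2. *We have $T^*(\varepsilon)=\tilde\Theta(m_\varepsilon\varepsilon^{-\alpha})$ if $\nu\le2$, or if $q-p\ge\min\{2p\nu/d,\ p^2/(2\nu)\}$. The latter condition holds for every $\nu$ when $q\ge\frac{1+\sqrt5}2p$.*
3. *In all cases, $\alpha_+-\alpha_-\le\min\{p,q\}/s<1$.*

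## 6 Examples

The table lists exponents of $1/\varepsilon$, omitting the factor $m_\varepsilon$. For a fixed positive noise level, add 2 to each exponent.

| $\nu$ | $(p,q)$ | Previous upper bound $d/\nu$ | Minimax exponent |
|---|---|---|---|
| 1/2 | (1,1) | 4 | 2 |
| 1/2 | (4,1) | 10 | 6 |
| 3/2 | (1,1) | 4/3 | 1 |
| 3/2 | (4,4) | 16/3 | 8/3 |
| 5/2 | (1,1) | 4/5 | 2/3 |
| 5/2 | (2,2) | 8/5 | 8/7 |
| 5/2 | (3,3) | 12/5 | 3/2 |
| 5/2 | (4,1) | 2 | between 1.64 and 1.8 |

In the third row, the exponent exceeds both $p/\nu$ and $q/\nu$. Locating the refutations costs more than optimizing over either variable alone.

In the second row, the exponent is below $p/\nu=8$. In the minimax sense, the robust problem is then easier than optimizing $f(\cdot,y)$ for one fixed $y$. A narrow bump can change the maximum of one slice, but it must be wider in $y$ to raise the worst-case value.

In the last row, $\alpha=1.6<\alpha_-$. The three-term formula therefore does not extend to all parameters.

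## 7 Conclusion

Max-min BO with a Matérn kernel is strictly easier than learning the objective on the joint space. The saving comes from viewing environments as constraints and checking only enough of them to empty an intersection of ROIs. The resulting algorithm is minimax optimal up to logarithms for $\nu\le2$ in all dimensions, and for all $\nu$ when $q\ge1.62\,p$.

## A Proofs of the Upper Bounds

### A.1 Approximation estimates

On the unit cube, the Bramble–Hilbert lemma states that $\inf_{\deg P<s}\|u-P\|_{H^s}\le C|u|_{H^s}$. For non-integer $s$, the right side is the Slobodeckij seminorm (Dupont and Scott, 1980). Since $s>d/2$, the $H^s$ norm controls the supremum norm. Rescaling to a cube $Q$ of level $j$ gives

$$e(Q)\le(1+\Lambda)\inf_{\deg P<s}\sup_Q|f-P|\le C2^{-\nu j}|f|_{H^s(Q)}.$$

The squared seminorms over the cubes of one level sum to at most $|f|^2_{H^s(X\times Y)}\le C$. This proves (1). The oscillation bound for $\nu<1$ is the Sobolev embedding $H^s\subset C^\nu$.

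We also need approximation by constants and affine functions. Let $Q$ have any level $k$, with ancestors $Q_0\supset\dots\supset Q_k=Q$. For $t\in\{1,2\}$,

$$\inf_{\deg P<t}\ \sup_Q|f-P|\le C2^{-tk}\Big(1+\sum_{i=0}^k2^{ti}e(Q_i)\Big). \tag{3}$$

To see this, put $P_i=\Pi_{Q_i}f$ and write

$$f=P_0+\sum_{i=1}^k(P_i-P_{i-1})+(f-P_k).$$

We have $|P_0|\le C$, and $|P_i-P_{i-1}|\le e(Q_i)+e(Q_{i-1})$ on $Q_i$. By Markov's inequality for polynomials, the order-$t$ derivatives of this difference are at most $C2^{ti}(e(Q_i)+e(Q_{i-1}))$ on $Q_i$. Replace each polynomial term by its Taylor polynomial of degree $t-1$ at the center of $Q$, and bound the last term by $e(Q_k)$. This gives (3).

### A.2 Proof of Lemma 1

*The confidence event.* Draw in advance the noise for every node of every cube of level at most $J$. There are at most $2D2^{dJ}$ such pairs of a cube and a node. By the Gaussian tail bound, with probability at least $1-\delta/2$ all the noise averages are at most $\eta/(2\Lambda)$ in absolute value. Then $|\hat f_Q-f|\le\eta$ on every good cube.

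At most $J2^{dJ}$ stacks are tested in any run. Conditionally on the past, each draw in a test is bad with probability below $1/4$. By Hoeffding's inequality, a majority of the draws is bad with probability at most $e^{-n_2/8}$. So, with probability at least $1-\delta/2$, every test has a good majority.

Assume both events. For a good cube $Q\in S$ and $x$ in its base, $(\hat f_Q)^Q(x)$ lies between $g(x)-\eta$ and $f^S(x)+\eta$. The median therefore satisfies

$$g(x)-\eta\le U_S(x)\le f^S(x)+\eta. \tag{4}$$

Every good scanned cell satisfies $|\hat f_I-f|\le\eta$ on $I\times Y$, and hence $|\hat v(I)-v(I)|\le\eta$.

*Claim 1.* Suppose $I$ is discarded. By (2) and (4), $v(I)\le\hat v(I)+6\eta$. There are $b_j+1$ leaders in this round, so some leader $I'$ is good. Thus

$$v(I)\le\hat v(I')+6\eta\le v(I')+7\eta .$$

Since $I'$ is retained, the claim follows.

*Claim 2.* Let $I$ be a good cell tested with the family $W$. Throughout $I$,

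$$\min_{S\in W}U_S\le\min_{S\in W}f^S+\eta\le\min_{S\in W}(\hat f_I)^S+2\eta\le\hat v(I)+5\eta .$$

So $I$ is discarded. The survivors are at most $b_j+1$ leaders, $b_j$ postponed cells and $b_j$ bad cells. Each has $2^p$ children.

*Claim 3.* If $I$ is good, a family attaining $\kappa(I)$ satisfies $\min_S(\hat f_I)^S\le v(I)+2\eta\le\hat v(I)+3\eta$ on $I$. Hence $\pi(I)\le\kappa(I)$.

Suppose there are $n>b_j$ non-leaders, since otherwise nothing is tested. At least $n-b_j$ of them are good, and the algorithm tests the $n-b_j$ cheapest. Their total price is therefore at most the total price of the good non-leaders. $\square$

### A.3 Proof of Lemma 2

**(a) Few constraints suffice on a small cell.** Put $\theta=\min\{\nu,2\}$. By (1) and (3) with $t=2$, on each level-$k$ cube $f$ is within $C(k+1)2^{-\theta k}$ of an affine function. Choose the least $k\ge J$ for which this bound is at most $\eta/3$. Then $2^k\le C(\eta^{-1}\log(2/\eta))^{1/\theta}$.

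Fix $I\in\mathcal R$ and a level-$k$ cell $K\subseteq I$. For each $y$, choose an affine function $a_y$ within $\eta/3$ of $f(\cdot,y)$ on $K$. Consider the compact convex sets

$$F_y=\{x\in K:\ a_y(x)\ge v(I)+2\eta/3\},\qquad y\in Y .$$

Their intersection is empty, because every $x\in K$ has some $y$ with $a_y(x)\le g(x)+\eta/3$. By Helly's theorem in $\mathbb R^p$, there are $y_0,\dots,y_p$ for which the sets $F_{y_i}$ already have empty intersection. Therefore $\min_if(x,y_i)\le v(I)+\eta$ on $K$.

Each set $K\times\{y_i\}$ lies in a level-$J$ cube, which is a stack. Summing over $K$ gives $\sum_I\kappa(I)\le(p+1)2^{pk}$.

**(b) Rough functions allow stacks with large bases.** For a level-$J$ cell $H$, let $H_i$ be its ancestor of level $i$. Let $e_i(H)$ be the largest value of $e(Q)$ in the column of $H_i$. Define

$$L(H)=C'\Big(1+\sum_{i=0}^J2^ie_i(H)\Big).$$

By (3) with $t=1$, we can choose $C'\ge1$ so that $f$ has oscillation at most $2^{-i}L(H)$ on every cube with base $H_i$.

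Regard $e_i$ and $L$ as piecewise constant functions on $X$. Since $p\ge2$, (1) gives

$$\|e_i\|_{L^p(X)}^p\le2^{-pi}\Big(\sum_{Q\text{ of level }i}e(Q)^2\Big)^{p/2}\le\big(A2^{-(1+\nu)i}\big)^p.$$

Minkowski's inequality then yields

$$\|L\|_{L^p(X)}\le C'\Big(1+A\sum_{i\ge0}2^{-\nu i}\Big)\le C. \tag{5}$$

Fix $I\in\mathcal R$ and a level-$J$ cell $H\subseteq I$. Let $i$ be the least level at which every cube with base $H_i$ has oscillation at most $\eta$. We have $i\le J$ because $A2^{-\nu J}<\eta$. Minimality gives $2^i\le2L(H)/\eta$.

Choose $x_H\in H$ and a minimizer $y_H$ of $f(x_H,\cdot)$. Let $Q$ be a cube with base $H_i$ containing $(x_H,y_H)$. Then $f\le v(I)+\eta$ on $Q$.

Let $k=k(H)$ be the least level in $[i,J]$ with $2^{q(k-i)}>4b_k$. It exists because $b_J=0$. The level-$k$ subcubes of $Q$ with base $H_k$ form a stack $S$, and $f^S\le v(I)+\eta$ on $H_k$. Moreover,

$$2^{(q+2\nu)k}\le C\,2^{qi}\eta^{-2}.$$

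For $k>i$, this follows from $2^{q(k-1-i)}\le4b_{k-1}$. For $k=i$, it follows from $4^{\nu i}\le4^{\nu J}\le C\eta^{-2}$. Since $L\ge1$, we obtain

$$2^{k(H)}\le C\,L(H)\,\eta^{-(q+2)/(q+2\nu)}. \tag{6}$$

If some base $H_{k(H)}$ contains $I$, then $\kappa(I)=1$. Otherwise the maximal bases tile $I$. A maximal base $K$ contains $H_{k(H)}$ for every $H\subseteq K$, so $\sum_{H\subseteq K}\mathrm{vol}(H)2^{pk(H)}\ge1$. In both cases,

$$\kappa(I)\le1+\sum_{H\subseteq I}\mathrm{vol}(H)\,2^{pk(H)}.$$

Sum over $I$ and apply (5) and (6).

**(c) Worst cases of a polynomial lie on a simple graph.** We use the following covering bound (Yomdin and Comte, 2004, Chapter 5). A semialgebraic subset of $[0,1]^d$ of dimension at most $p$ meets at most $Cn^p$ cubes of the grid of side $1/n$. The constant depends only on $d$ and on the number and degrees of the defining polynomials.

All level-$J$ cubes are good, so the maximal good cubes tile $X\times Y$. Each one other than the root has a bad parent. Their number at level $k$ is therefore at most $C\min\{2^{dk},4^{-\nu k}\eta^{-2}\}$.

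For such a cube $Q=K\times V$ of level $k$ and for $x\in K$, let $y_Q(x)$ be the lexicographically least minimizer of $\Pi_Qf(x,\cdot)$ on $V$. The graph of $y_Q$ is semialgebraic of dimension $p$. Quantifier elimination, with the coefficients of the polynomial as free variables, bounds the size of its description in terms of $d$ and $s$. After rescaling $Q$, the covering bound shows that the graph meets at most $C2^{p(J-k)}$ cubes of level $J$.

Given $x$, choose a minimizer $y$ of $f(x,\cdot)$ and a maximal good cube $Q$ containing $(x,y)$. Then

$$f(x,y_Q(x))\le\Pi_Qf(x,y)+\eta/2\le g(x)+\eta .$$

Thus the level-$J$ cubes in $I\times Y$ that meet one of these graphs form an admissible family for $\kappa(I)$. These families are disjoint for distinct $I$, so

$$\sum_I\kappa(I)\le C2^{pJ}\sum_{k\ge0}\min\{2^{qk},\,2^{-(2\nu+p)k}\eta^{-2}\}\le C\eta^{-p/\nu-q/s}.$$

In the last step, the two geometric sequences cross at $2^k=\eta^{-1/s}$. $\square$

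### A.4 Proof of Theorem 1

Work on the event of Lemma 1. All cells of level $J$ are good, so

$$g(\hat x)\ge v(\hat X_J)-2\eta\ge v(X)-(7J+2)\eta\ge v(X)-\varepsilon .$$

Since $b_j\ge1$ for $j<J$, Lemma 1 bounds the number of fits in the scans of level $j\le J$ by

$$2^{qj}|\mathcal R_j|\le C\min\{2^{dj},\ 2^{(q-2\nu)j}\eta^{-2}\}.$$

The two expressions agree at $2^j=\eta^{-2/(2\nu+p)}$, where they equal $\eta^{-2d/(2\nu+p)}$. The first is increasing in $j$. The second is monotone in $j$ and is at most $C\eta^{-q/\nu}$ at $j=J$. Each level therefore needs at most

$$C\big(\eta^{-2d/(2\nu+p)}+\eta^{-q/\nu}\big) \tag{7}$$

fits for scanning.

Testing in round $j$ needs at most $n_2\sum_{I\in\mathcal R_j}\kappa(I)$ fits. We apply Lemma 2 as follows:

- For $1\le\nu\le2$, use (a).
- For $\nu<1$ and $p=1$, use (a) and $1/\nu\le q/\nu$.
- For $\nu<1$ and $p\ge2$, use (b), and bound $|\mathcal R_j|$ by (7).
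- For $\nu>2$, use the smaller of (a) and (c).

In every case the total number of fits is $\tilde O(\eta^{-\alpha_+})$. Each fit takes $Dn_1$ evaluations. Since $J\le C\log(2/\eta)$, we have $\eta\ge c\varepsilon/\log(1/\varepsilon)$, which gives the stated bound. The scans of a level form one batch and its tests form another, so there are at most $2J+1$ batches. $\square$

### A.5 Proof of Corollary 1

Each of $q/\nu$, $2d/(2\nu+p)$, $\beta$ and $p/\nu+q/s$ is smaller than $d/\nu$. With Theorems 1 and 2, this proves part 1.

For part 2, rearranging gives

$$\frac p\nu+\frac qs\le\frac q\nu\iff q-p\ge\frac{2p\nu}d,\qquad \frac p\nu+\frac qs\le\frac{2d}{2\nu+p}\iff q-p\ge\frac{p^2}{2\nu}.$$

Either condition gives $\alpha_+=\alpha$. The smaller threshold is at most the geometric mean $(p^3/d)^{1/2}$ of the two. For $q\ge p$, the inequality $(q-p)^2(p+q)\ge p^3$ is equivalent to $q^2-pq-p^2\ge0$, that is, to $q\ge\frac{1+\sqrt5}2p$.

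For part 3, let $\nu>2$. Then $\alpha_-\ge\alpha\ge\max\{p,q\}/\nu$, while $p/\nu+q/s\le\max\{p,q\}/\nu+\min\{p,q\}/s$. $\square$

## B Proof of Theorem 2

Fix an algorithm with budget $T$ that succeeds with probability at least $3/4$ on the whole ball. Put $a=2\varepsilon$ and $m=m_\varepsilon$. Below, $C_0$ is a sufficiently large constant, and $\varepsilon$ is sufficiently small given $C_0$.

In each dimension, fix a smooth function $\chi$ with values in $[0,1]$. It equals 1 when $\|z\|_\infty\le1/2$ and 0 when $\|z\|_\infty\ge1$. We use two estimates.

*Norm estimate.* Let $u\in C_c^\infty(\mathbb R^d)$ have support of volume at most $\mu$. Suppose $w\le1$ and $|\partial^\gamma u|\le Mw^{-|\gamma|}$ for $|\gamma|\le\lceil s\rceil$. Interpolating between $L^2$ and $H^{\lceil s\rceil}$, and then restricting to $X\times Y$, gives

$$\|u\|_{\mathcal H}\le CM\mu^{1/2}w^{-s}. \tag{8}$$

Functions without compact support are first multiplied by a fixed cutoff equal to 1 on $X\times Y$.

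*Change of measure.* Suppose $|f-f'|\le a$, and let $Z$ count the queries at which $f\ne f'$. The laws of the run satisfy

$$\mathrm{TV}(P_f,P_{f'})\le\sqrt{\mathbb E_fZ/m}. \tag{9}$$

Indeed, coupling the two runs gives $\mathrm{TV}\le P_f(Z\ge1)\le\sqrt{\mathbb E_fZ}$. If $\sigma>0$, the chain rule bounds the KL divergence by $a^2\mathbb E_fZ/(2\sigma^2)$. Pinsker's inequality then gives $\mathrm{TV}\le(\varepsilon/\sigma)\sqrt{\mathbb E_fZ}$.

### B.1 Checking the refutations

Suppose $f_0\ge0$, and every $x$ has some $y(x)$ with $f_0(x,y(x))=0$. Suppose $u_1,\dots,u_n$ take values in $[0,a]$, the sets $\{u_i>0\}$ are disjoint, and there are points $x_i$ with

$$\min_y(f_0+u_i)(x_i,y)\ge a. \tag{10}$$

Suppose also that $f_0$ and all the $u_i$ have norm at most $B/2$.

An $\varepsilon$-optimal point $x$ for $f_0+u_i$ must have $u_i(x,y(x))>0$. The sets of $\varepsilon$-optimal points are therefore disjoint. Applying (9) with $f=f_0$ and averaging over $i$ gives $3/4\le1/n+\sqrt{T/(nm)}$. For $n\ge4$, this implies

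$$T\ge nm/4. \tag{11}$$

**The exponent $\beta$.** Let $f_0(x,y)=\lambda\sum_ly_l$, with a constant $\lambda>0$ small enough that $\|f_0\|_{\mathcal H}\le B/2$. For $\rho\le w\le1$ and $x_i$ on a grid of spacing $2\rho$, put

$$u_i(x,y)=a\,\chi\Big(\frac{x-x_i}\rho\Big)\chi\Big(\frac y{2w}\Big).$$

Condition (10) holds if $\lambda w\ge a$. Indeed, $u_i(x_i,y)=a$ when $\|y\|_\infty\le w$, and $f_0\ge\lambda w$ otherwise. By (8), $\|u_i\|_{\mathcal H}\le Caw^{q/2}\rho^{-\nu-q/2}$.

For $\nu\ge1$, take $\rho=w=C_0a^{1/\nu}$. For $\nu<1$, take $w=a/\lambda$ and $\rho=C_0a^{(q+2)/(q+2\nu)}$. In both cases all the requirements hold and $n\ge c\rho^{-p}$. By (11), $T\ge cm\varepsilon^{-\beta}$.

**The additional exponent for $\nu>2$.** Here the worst environment moves rapidly with the design. Let $r=\min\{p,q\}$, $h=C_0a^{1/\nu}$ and $M=a/h^2$. Define $\ell$ by $1/\ell=\lfloor M^{-1/s}/C_0\rfloor$. Then $\ell\asymp a^{(\nu-2)/(\nu s)}$, so $\ell\ge2h$ for small $a$. Put

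$$f_0(x,y)=M\sum_{l\le r}\sin^2\!\big(\pi(y_l-x_l/\ell)\big)+M\sum_{r<l\le q}\sin^2\!\big(\pi(y_l-\tfrac12)\big).$$

This function has a zero above every $x$. By (8), $\|f_0\|_{\mathcal H}\le CM\ell^{-s}\le B/2$.

Consider all points $z'=(x',y')$ of the following form:

- For $l\le r$, $y'_l$ lies on a grid of spacing $2h$ in $[1/4,3/4]$, and $x'_l=\ell(k_l+y'_l)$ with $k_l\in\{0,\dots,1/\ell-1\}$.
- The other coordinates of $y'$ equal $1/2$.
- The other coordinates of $x'$ lie on a grid of spacing $2h$.

There are $n\ge ch^{-p}\ell^{-r}$ such points, and they are $2h$-separated in the supremum norm. The functions $a\chi((z-z')/h)$ are thus positive on disjoint sets. Their norms are at most $Cah^{-\nu}\le B/2$.

To check (10), note that $f_0(x',y)=M\sum_l\sin^2(\pi(y_l-y'_l))$. If $\|y-y'\|_\infty\le h/2$, the bump equals $a$ at $(x',y)$. Otherwise some $|y_l-y'_l|$ lies in $(h/2,3/4]$, and so $f_0(x',y)\ge Mh^2=a$. By (11),

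$$T\ge cm\,\varepsilon^{-p/\nu-r(\nu-2)/(\nu s)}.$$

### B.2 Confirming the chosen design

Take any $x^1\in[0,1/4]^p$ and $x^2\in[3/4,1]^p$. Let $h=2^{-k_0}$ be the smallest power of two that is at least $C_0a^{1/\nu}$. Put $\chi_{i,k}(x)=\chi(2^k(x-x^i))$ and $G_i=\{x:\|x-x^i\|_\infty<h\}$. Define

$$f_0(x,y)=-a\big(1-\chi_{1,2}-\chi_{2,2}\big)(x)-a\sum_{i=1}^2\sum_{k=2}^{k_0-1}(\chi_{i,k}-\chi_{i,k+1})(x)\,\chi(2^ky).$$

Every term is nonpositive, and $f_0(x^i,\cdot)=0$. At $y=0$ the sums telescope, so $f_0(x,0)=-a$ outside $G_1\cup G_2$. By (8),

$$\|f_0\|_{\mathcal H}\le Ca\sum_{k=0}^{k_0}2^{\nu k}\le B/2 .$$

For $y'\in Y$, let

$$u_{i,y'}(x,y)=a\,\chi\Big(\frac{x-x^i}{2h}\Big)\chi\Big(\frac{y-y'}h\Big),$$

which also has norm at most $B/2$. For $f_0-u_{i,y'}$, the worst-case value is 0 at $x^{3-i}$ and at most $-a$ outside $G_{3-i}$. On this function, the algorithm must output a point of $G_{3-i}$ with probability at least $3/4$.

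Since $G_1$ and $G_2$ are disjoint, some $i$ has $P_{f_0}(\hat x\in G_{3-i})\le1/2$. For this $i$, (9) gives

$$\mathbb E_{f_0}\#\{t:\ u_{i,y'}(x_t,y_t)>0\}\ge m/16\qquad\text{for every }y'. \tag{12}$$

Summing over a grid of spacing $2h$ in $Y$ gives $T\ge cmh^{-q}\ge cm\varepsilon^{-q/\nu}$.

**Non-adaptive algorithms.** Here the expected counts do not depend on $f$. By averaging over grids of spacing $4h$, choose $(x^1,y^1)$ and $(x^2,y^2)$ so that each set $\{u_{i,y^i}>0\}$ receives at most $CTh^d$ queries in expectation. Build $f_0$ from these $x^1$ and $x^2$. Then (12) gives $T\ge cmh^{-d}\ge cm\varepsilon^{-d/\nu}$.

### B.3 Locating the refutations

Let $w$ be the smallest power of two that is at least $C_0a^{2/(2\nu+p)}$. Let $I_1,\dots,I_n$ be the $n=w^{-p}$ cells of side $w$, with centers $x_i$. Let $y_1,\dots,y_{n'}$ be a grid of spacing $2w$ in $Y$, with $n'\ge cw^{-q}$. For $\omega\in\{1,\dots,n'\}^n$, put

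$$u_{i,k}(x,y)=a\,\chi\Big(\frac{x-x_i}w\Big)\chi\Big(\frac{y-y_k}w\Big),\qquad f_\omega=-\sum_{i=1}^nu_{i,\omega_i},\qquad f_{\omega,i}=f_\omega+u_{i,\omega_i}.$$

So $f_\omega$ hides a refutation above every cell, and $f_{\omega,i}$ omits the one above $I_i$.

Each $x$ belongs to at most $2^p$ of the sets $O_i=\{x:\|x-x_i\|_\infty<w\}$. The supports of $f_\omega$ and $f_{\omega,i}$ have volume at most $Cw^q$. By (8), their norms are at most $Caw^{-\nu-p/2}\le B$.

For $f_{\omega,i}$, the worst-case value is 0 at $x_i$ and at most $-a$ on every other cell. Its $\varepsilon$-optimal points therefore lie in $G_i=X\setminus\bigcup_{i'\ne i}I_{i'}$. These sets are disjoint.

Let $Z_i$ count the queries in $O_i\times Y$. Put $\tau=n'm/16$ and

$$E_i=\{Z_i>\tau\}\cup\{\hat x\in G_i\}.$$

Then $P_{f_{\omega,i}}(E_i)\ge3/4$. Stop the algorithm just before it makes a query that would give $Z_i>\tau$. The event $E_i$ is determined by this stopped run.

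Draw $\omega$ uniformly. Under $f_{\omega,i}$, the law of the stopped run does not depend on $\omega_i$. The $n'$ sets $\{u_{i,k}>0\}$ are disjoint subsets of $O_i\times Y$. On average over $\omega$, the stopped run therefore makes at most $\tau/n'=m/16$ queries at which $u_{i,\omega_i}>0$. Applying (9) to the stopped algorithm, and then Jensen's inequality, gives

$$\mathbb E_\omega P_{f_\omega}(E_i)\ge3/4-1/4=1/2 .$$

On the other hand, $\sum_iZ_i\le2^pT$, so at most $1+2^pT/\tau$ of the events $E_i$ occur in any run. Hence $n/2\le1+2^pT/\tau$, and

$$T\ge cmnn'\ge cm\,\varepsilon^{-2d/(2\nu+p)}.$$

Together, B.1–B.3 prove Theorem 2. $\square$

## C Discussions

**The remaining range.** For $\nu>2$, we have not determined the exponent when $\alpha_-<\alpha_+$. The scanning cost (7) is matched by Theorem 2 for all parameters, so the gap concerns only the cost of checking refutations. Any improvement of Lemma 2 would improve Theorem 1 without changing the algorithm.

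**Limitations.** We count evaluations only. Computing a price is a finite set-cover problem, and we make no claim about running time or empirical performance. The algorithm needs $\nu$ and $B$, and its constants depend on the dimension. Finally, the results are stated for cubes. The lower bound with exponent $\beta$ uses a corner of $Y$, so the rate may differ for an environment space without boundary.
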